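# Order MCMC for linear structural equation models: exponential lower bounds and polynomial-time samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Order MCMC learns a directed acyclic graph (DAG) by running a Markov chain on orderings of the variables. For linear Gaussian structural equation models (SEMs) with equal error variances, the DAG is identifiable and can be found in polynomial time. Whether order MCMC mixes in polynomial time has remained open. We show that it does not, and that no data-independent proposal repairs it.

There are well-conditioned SEMs on $p$ nodes, with bounded degree and a single constant edge weight, for which the following holds given any $n\ge C\log p$ samples. Every chain that targets the posterior and relocates fewer than $p/5$ nodes per step has mixing time $e^{\Omega(np)}$. Every Metropolis–Hastings chain with a data-independent proposal, however global, has mixing time $e^{\Omega(p)}$.

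We then give two remedies based on terminal vertices. A data-dependent proposal samples the exact posterior in $\widetilde O(p^5)$ steps, given polynomially many samples. A position-weighted score lets ordinary single-node moves sample the large-sample limit of the posterior in $\widetilde O(p^5)$ steps, with sample size logarithmic in $p$.

## 1 Introduction

**Motivation.** Once an ordering of the variables is fixed, learning a DAG splits into separate regressions. This has made the space of orderings a standard place to run MCMC [FK03] and local search [TK05]. Little is known about how long these methods take to converge.

SEMs with equal error variances are the natural test case, since neither identifiability nor computational hardness stands in the way. Chang, Cai and Zhou [CCZ24] introduced an order MCMC sampler for this model and observed that it leaves local modes quickly. Their analysis of mixing covers edge weights near the detection threshold and leaves the general case open. Chang and Kim [CK25] later reported that the underlying score has no strict local optima under single-node moves. Both findings point toward rapid mixing.

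**Our Contribution.** We answer the question negatively and identify what a fast sampler needs.

1. The score has a strict local optimum already on a path with four nodes (Proposition 2).
2. On bounded-degree graphs, the posterior can have a barrier of height $\Omega(np)$. A chain that targets it mixes exponentially slowly unless it makes moves that are both global and informed by the data (Theorem 1, our main result).
3. One informed global move suffices for rapid mixing at polynomial sample size (Theorem 2).
4. Single-node moves suffice if the score weights nodes by their position (Proposition 3 and Theorem 3).

The positive results need neither faithfulness nor weak edges.

**Our Techniques.** We build on an idea of Ghoshal and Honorio [GH17]. The diagonal entry of the precision matrix at a node records the squared weights of the edges to its children. Terminal vertices can therefore be recognized and removed one at a time.

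Every ordering defines such a sequence of removals, possibly an incorrect one. We extend their formula to incorrect removals. To leading order, the diagonal entry records the children still present *minus* the parents already removed. The two terms can cancel, so a graph with nearly balanced in-degrees and out-degrees looks almost correct when read backward. Expander graphs then force every intermediate ordering to score badly. For the positive results, we use terminal vertices to construct a move that always makes progress.

## 2 Related Work

Equal-variance SEMs are identifiable [PB14], and the true DAG minimizes the total residual variance [LB14, AAZ19]. Polynomial-time estimators remove terminal vertices [GH17] or add source vertices [CDW19]. These papers do not study Markov chains.

Order MCMC is due to [FK03]. Zhou and Chang [ZC23] prove rapid mixing for a sampler on Markov equivalence classes. Their posterior is score equivalent, and so differs from the one considered here.

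The closest works are [CCZ24] and [CK25]. The mixing analysis of [CCZ24] assumes that no signal is of larger order than the detection threshold, which is compatible with our lower bound. Proposition 2 shows that the absence of strict local optima reported in [CK25] cannot hold for all equal-variance models. Proposition 3 obtains a stronger conclusion for a different score, under weakly increasing variances as in that paper.

That posterior consistency need not imply rapid mixing was shown for variable selection by [YWJ16]. Our lower bound ends with the standard bottleneck argument [LP17], and it also applies to locally informed proposals [Zan20]. Our upper bounds use the chain of [KK91] on linear extensions, as analyzed in [Wil04]. The score in Proposition 3 is an instance of the minimum linear ordering objective of [ITT12].

## 3 Preliminaries

Let $X=BX+N$ with $N\sim\mathcal N(0,\sigma^2I_p)$, where $B_{vu}\ne0$ exactly when $u\to v$ is an edge of a DAG $G^*$. Write $\Sigma$ for the covariance of $X$, and $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for parents and children in $G^*$. Let $B_{\min}$ be the smallest absolute edge weight, and put $\gamma=B_{\min}^2/(1+B_{\min}^2)$. For $v\notin S$, let $D_v(S)=\mathrm{Var}(X_v\mid X_S)$.

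A set $S$ is *ancestral* if it contains the parents of its members. A vertex is *terminal in $S$* if it has no child in $S$. An *order* $\tau$ places vertex $\tau(k)$ in position $k$. Its prefixes are $S_k=\{\tau(1),\dots,\tau(k)\}$, and its residual variances are $r_k=D_{\tau(k)}(S_{k-1})$. The set $\mathcal T$ of topological orders consists of the orders whose prefixes are all ancestral.

**Proposition 1** ([GH17, Proposition 2]). *If $S$ is ancestral and $v\in S$, then*
$$\frac1{D_v(S\setminus v)}=(\Sigma_{SS}^{-1})_{vv}=\frac1{\sigma^2}\Big(1+\sum_{u\in\mathrm{ch}(v)\cap S}B_{uv}^2\Big).$$
*In particular, $D_v(S\setminus v)$ equals $\sigma^2$ if $v$ is terminal in $S$, and is at most $(1-\gamma)\sigma^2$ otherwise.*

For $\tau\notin\mathcal T$, the *last error* is the largest $k$ such that $S_{k-1}$ is not ancestral. At this position, $S_k$ is ancestral and $\tau(k)$ is not terminal in it.

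The *trace score* is $F(\tau)=\sum_kr_k$. Since $\prod_kr_k=\det\Sigma=\sigma^{2p}$,
$$F(\tau)/\sigma^2=p+\sum_k\psi(r_k/\sigma^2),\qquad \psi(x)=x-1-\log x\ge0.\tag{1}$$
So the minimizers of $F$ are exactly the orders in $\mathcal T$.

Given $n$ independent samples, let $\mathrm{RSS}_v(S)$ be the residual sum of squares from regressing $X_v$ on $X_S$. For a DAG $G$ with $|G|$ edges, let $\mathrm{RSS}(G)=\sum_v\mathrm{RSS}_v(\mathrm{pa}_G(v))$. The order posterior of [CCZ24] has the form
$$\Pi(\tau)\propto\max_Ge^{\phi(G)},\qquad \phi(G)=-\lambda|G|-\frac{\alpha np+\kappa}2\log\mathrm{RSS}(G).\tag{2}$$
The maximum is over DAGs compatible with $\tau$ and of in-degree at most $s$. The hyperparameters $\alpha\in(0,1]$ and $\kappa\ge0$ are fixed, and the edge penalty $\lambda$ is typically a multiple of $\log p$.

A move *relocates $r$ vertices* if the old and new orders agree after some $r$ vertices are deleted. An *insertion*, or random-to-random move, relocates one vertex. The mixing time $t_{\rm mix}$ is the first time at which the chain is within total variation $1/4$ of its stationary law from every start.

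Throughout, $p$ is sufficiently large. The positive constants $c,C$ depend at most on $\alpha$ and $\kappa$.

## 4 Sampling orders with standard proposals

### 4.1 Local optima

We first extend Proposition 1 to sets that need not be ancestral. For $v\notin S$, define the *imbalance*
$$e_v(S)=\sum_{u\in\mathrm{pa}(v)\setminus S}B_{vu}^2-\sum_{u\in\mathrm{ch}(v)\cap S}B_{uv}^2 .$$
Write $e_v(\tau)$ when $S$ is the set of predecessors of $v$ in $\tau$.

**Lemma 1.** *Let $\sigma^2=1$ and $\|B\|_2\le b\le1/10$. With absolute implied constants:*

1. *$D_v(S)=1+e_v(S)+O(b^3)$.*
2. *$F(\tau)=p+\frac12\sum_ve_v(\tau)^2+O(pb^5)$.*
3. *If $S'$ consists of the vertices of $S$ within undirected distance two of $v$, then $D_v(S')\le D_v(S)+O(b^6)$.*

**Proposition 2.** *Consider the path $1\to2\to3\to4$ with squared weights $(2\varepsilon^2,3\varepsilon^2,2\varepsilon^2)$, for small enough $\varepsilon>0$. Every insertion that changes the order $(4,3,2,1)$ strictly increases $F$. On $p/4$ disjoint copies of this path, hill climbing by insertions from a uniformly random order reaches $\mathcal T$ with probability at most $(23/24)^{p/4}$.*

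For example, take squared weights $(0.1,0.15,0.1)$ and $\sigma^2=1$. The reversed order has $F\approx4.0132$, and its nine neighbors all have $F>4.0159$.

### 4.2 Mixing time

A larger move escapes this trap, so we next build one that withstands large moves. We do not optimize the constants. Set
$$\theta=1/200,\qquad a=\theta^4/4,\qquad \ell=4/a,\qquad L=200\ell .$$
Let $\Delta$ be a multiple of $\ell$ with $3/\sqrt\Delta\le\theta^2/4$, and put
$$\Delta_k=\Delta\min\{k,\ell,L+1-k\}/\ell\qquad(0\le k\le L+1).$$

**Definition 1** (Tapered graph). Let $w$ be a large multiple of 200. The graph has layers $V_0,\dots,V_L$, each of size $w$. For $1\le k\le L$, the edges from $V_{k-1}$ to $V_k$ form a $\Delta_k$-regular bipartite graph. When $\Delta_k=\Delta$, we require that the number of edges between any $Y\subseteq V_{k-1}$ and $Z\subseteq V_k$ satisfies
$$\big|\,E(Y,Z)-\Delta|Y||Z|/w\,\big|\le\theta^2\Delta w/4.\tag{3}$$

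Such graphs exist. By [Fri08], for large even $w$ there is a $\Delta$-regular graph on $w$ vertices whose nontrivial eigenvalues are at most $3\sqrt\Delta$ in absolute value. Its bipartite double cover satisfies (3) by the expander mixing lemma.

For an order of the tapered graph, let $z_v$ be the number of parents after $v$ minus the number of children before $v$. Define the *energy*
$$\mathcal E=\frac1{w\Delta^2}\sum_vz_v^2 .$$
Topological orders have energy zero. If the layers are listed in reverse, then $z_v=\Delta_k-\Delta_{k+1}$ on $V_k$, so the energy is only $2/\ell=a/2$.

Call an order *forward* if at least 90% of all vertex pairs lie in different layers and have the lower layer first. Define *backward* in the same way, with the higher layer first.

**Lemma 2.** *Every order with $\mathcal E\le a$ is forward or backward. Every topological order is forward.*

The next lemma transfers population statements to the posterior.

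**Lemma 3.** *Let $n\ge Cs\log p$. With probability at least $1-p^{-2}$, the following hold.*

1. *For all $v$ and all $S\not\ni v$ with $|S|\le s$,*
$$\Big|\frac{\mathrm{RSS}_v(S)}{nD_v(S)}-1\Big|\le C\sqrt{\frac{s\log p}n}.$$
2. *Let $\lambda\ge Cs\log p$. Suppose $G$ has in-degree at most $s$ and $D_u(\mathrm{pa}_G(u))\in[\sigma^2/2,2\sigma^2]$ for all $u$. If $S\subsetneq\mathrm{pa}_G(v)$ and $D_v(S)=D_v(\mathrm{pa}_G(v))$, then replacing $\mathrm{pa}_G(v)$ by $S$ strictly increases $\phi$.*

Our hard SEM consists of two disjoint tapered graphs, with $\sigma^2=1$ and every edge weight equal to a small absolute constant $\varepsilon$. Its degree is at most $d=2\Delta$, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$. The labels $1,\dots,p$ are assigned to its vertices uniformly at random. The second copy prevents a chain from escaping by reversing the whole order.

**Theorem 1.** *For this SEM, let $s\ge d^2$, $\lambda\ge Cs\log p$ and $n\ge C\lambda$. Fix any transition kernel $Q$ on orders that does not depend on the data or on the label assignment. With probability at least $1-1/p$, every Markov chain $P$ with stationary law $\Pi$ satisfies the following.*

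1. *If each step relocates fewer than $p/5$ vertices, then $t_{\rm mix}\ge e^{cnp}$.*
2. *If $P(\tau,\tau')\le Q(\tau,\tau')$ for every move that requires relocating at least $p/5$ vertices, then $t_{\rm mix}\ge e^{cp}$.*

*In each case, the same bound holds for the expected time to reach $\mathcal T$ from the worst start.*

The first part allows the moves to depend on the data in any way. The second covers Metropolis–Hastings with interval reversals, block moves, shuffles or independent proposals, even when these are mixed with informed local moves. The theorem concerns worst-case starts. It does not cover tempering on an enlarged state space.

## 5 Sampling orders with terminal vertices

Theorem 1 leaves open changing the proposal or changing the score. We analyze both with one lemma. A chain is *lazy* if it stays put with probability at least $1/2$.

**Lemma 4.** *Let $P$ be lazy and reversible, with a stationary law that is constant on $\mathcal T$. Suppose that:*

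- *each adjacent swap within $\mathcal T$ has probability at least $1/(6p^2)$;*
- *the expected time to reach $\mathcal T$ is at most $4p^4$ from every start;*
- *$P(\tau,\mathcal T^c)\le p^{-7}$ for all $\tau\in\mathcal T$.*

*Then $t_{\rm mix}=O(p^5\log^2p)$, and the stationary law is within total variation $4p^{-3}$ of the uniform law on $\mathcal T$.*

### 5.1 Changing the proposal

**Algorithm 1** (Informed sampler).

1. Compute an order $\hat\tau$ from the last position to the first. With remaining set $S$, remove the vertex that maximizes $\mathrm{RSS}_v(S\setminus v)$. This is the rule of [GH17], applied to the sample covariance.
2. Run lazy Metropolis–Hastings for $\Pi$. With probability $1/3$ each, propose a uniform adjacent swap, a uniform order, or $\hat\tau$.

The uniform proposal makes the jump to $\hat\tau$ reversible. Put
$$\Gamma=\min\{1,\ \psi(1-\gamma),\ B_{\min}^2\,\mathrm{eig}_{\min}(\Sigma)/\sigma^2\}.$$

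**Theorem 2.** *Let $G^*$ have in-degree at most $s$, and let $\lambda\ge Cs\log p$ and $n\ge C\lambda p^2/\Gamma^2$. With probability at least $1-1/p$, Algorithm 1 has mixing time $O(p^5\log^2p)$, and $\Pi$ is within $4p^{-3}$ of the uniform law on $\mathcal T$.*

For such $n$, both theorems apply to the hard SEM. Its slow mixing therefore occurs even when the posterior concentrates on the correct orders. Also, the data independence of $Q$ in Theorem 1 cannot be dropped.

### 5.2 Changing the score

The sum $\sum_k\log r_k$ is the same for every order. Weighting its terms by position gives
$$W(\tau)=\sum_{k=1}^p\log\det\Sigma_{S_kS_k}=(p+1)\log\det\Sigma-\sum_{k=1}^pk\log r_k .$$

**Proposition 3.** *Allow unequal noise variances $\sigma_v^2$ that are nondecreasing along every edge. For every $\tau\notin\mathcal T$, some insertion strictly decreases $W$.*

Hill climbing on $W$ therefore always ends in a topological order. There are no spurious local optima, strict or weak.

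### 5.3 Statistical guarantees for sampling

We return to equal variances. The score $W$ penalizes small residual variances in late positions, and with few samples we use a thresholded version of it.

Let $M\ge\sigma^2\max_S\|\Sigma_{SS}^{-1}\|_1$, where $S$ ranges over ancestral sets and $\|\cdot\|_1$ is the induced norm. We assume that $M$ and $\gamma$ are known; any positive lower bound may replace $\gamma$. With $\hat\Sigma$ the sample covariance, define
$$\hat D_v(S)=\min\{x^\top\hat\Sigma x:\ x_v=1,\ \mathrm{supp}(x)\subseteq S\cup\{v\},\ \|x\|_1\le M\}.$$

**Algorithm 2** (Local sampler).

1. Set $\hat\sigma^2=\max_v\hat D_v([p]\setminus v)$.
2. Call position $k$ *flagged* if $\hat D_{\tau(k)}(S_{k-1})<(1-\gamma/2)\hat\sigma^2$. Let $\hat W(\tau)$ be the sum of the flagged positions.
3. Run the lazy Metropolis chain for the law proportional to $e^{-\beta\hat W}$. To propose a move, draw $(i,k)$ uniformly from $[p]^2$ and move the vertex in position $i$ to position $k$.

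**Theorem 3.** *Let $V=\max_v\Sigma_{vv}/\sigma^2$, $\beta\ge7\log p$ and $n\ge C(M^2V/\gamma)^2\log(p/\delta)$. With probability at least $1-\delta$, Algorithm 2 has mixing time $O(p^5\log^2p)$, and its stationary law is within $4p^{-3}$ of the uniform law on $\mathcal T$.*

By Theorem 2, this uniform law is what the posterior approaches as $n$ grows. Algorithm 2 does not target the finite-sample posterior itself.

## 6 Computational complexity

Algorithm 1 computes $\hat\tau$ in $O(np^2+p^3)$ operations, using one matrix inversion followed by the Schur complement updates of [GH17]. Each step evaluates (2) once. By enumeration this takes polynomial time for fixed $s$: find the best parent set of each size at each node, then use dynamic programming over the total number of edges.

Algorithm 2 does not enumerate parent sets. Each step solves at most $p$ convex quadratic programs, so its running time is polynomial with no bound on the degree. It first reaches a topological order within $4p^4$ steps in expectation.

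## Appendix: Detailed Proofs

### Proof of Lemma 1

Expanding $\Sigma=(I-B)^{-1}(I-B)^{-\top}$ in operator norm gives $\Sigma=I+E_1+E_2+O(b^3)$, where
$$E_1=B+B^\top,\qquad E_2=B^2+BB^\top+(B^\top)^2 .$$
By acyclicity, $B$ and $B^2$ have zero diagonal. Hence $\Sigma_{vv}=1+\sum_uB_{vu}^2+O(b^3)$. Since $\Sigma_{SS}^{-1}=I+O(b)$,
$$\Sigma_{vS}\Sigma_{SS}^{-1}\Sigma_{Sv}=\|(E_1)_{Sv}\|_2^2+O(b^3)=\sum_{u\in S}(B_{vu}^2+B_{uv}^2)+O(b^3).$$
Subtracting proves part 1.

We have $|e_v|\le b^2$ and $\psi(1+x)=x^2/2+O(|x|^3)$. Part 2 now follows from (1).

For part 3, the vector of regression coefficients is
$$\Sigma_{SS}^{-1}\Sigma_{Sv}=(E_1+E_2)_{Sv}-(E_1)_{SS}(E_1)_{Sv}+\xi,\qquad\|\xi\|_2=O(b^3).$$
Dropping $\xi$ leaves a vector supported on $S'$. It increases the prediction error by $\xi^\top\Sigma_{SS}\xi=O(b^6)$. ∎

### Proof of Proposition 2

By scaling, take $\sigma^2=1$. In the order $(4,3,2,1)$, the vector $(e_1,\dots,e_4)/\varepsilon^2$ equals $(-2,-1,1,2)$, with squared norm 10.

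An insertion that changes this order moves one vertex past exactly one of its neighbors in the path. It therefore restores exactly one edge.

| Restored edge | Imbalance$/\varepsilon^2$ | Squared norm |
|---|---|---|
| $1\to2$ | $(0,-3,1,2)$ | 14 |
| $2\to3$ | $(-2,2,-2,2)$ | 16 |
| $3\to4$ | $(-2,-1,3,0)$ | 14 |

By Lemma 1, $F$ increases by at least $2\varepsilon^4-O(\varepsilon^5)>0$.

On disjoint copies, $F$ is a sum over the copies, and an insertion changes the relative order of at most one of them. A fully reversed copy thus stays reversed. In a uniform order, the copies are reversed independently with probability $1/24$ each. ∎

### Proof of Lemma 2

Call $k$ *interior* if $\ell\le k\le L-\ell$, so that $\Delta_k=\Delta_{k+1}=\Delta$. By Cauchy–Schwarz,
$$\sum_{v\in V_k}|z_v|\le\Delta w\sqrt{\mathcal E}\le\theta^2\Delta w/2.$$

*Step 1: inequalities for prefixes.* Fix a prefix $S$ and let $f_k=|S\cap V_k|/w$. If $v\in S$, then
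$$z_v\ge|\mathrm{pa}(v)\setminus S|-|\mathrm{ch}(v)\cap S|.$$
If $v\notin S$, the opposite inequality holds. Sum these over $V_k\cap S$ and $V_k\setminus S$ respectively, and apply (3) twice in each sum. For interior $k$ this gives
$$f_k(1-f_{k-1}-f_{k+1})\le\theta^2,\tag{4}$$
$$(1-f_k)(f_{k-1}+f_{k+1}-1)\le\theta^2.\tag{5}$$

*Step 2: the layers start in a unimodal sequence.* Write $f_k(t)$ for the prefix of length $t$. Let $t_k$ be the first $t$ with $f_k(t)=\theta$. These times are distinct. For interior $k$, (4) gives
$$f_{k-1}(t_k)+f_{k+1}(t_k)\ge1-\theta.$$
Consequently,
$$t_{k+1}>t_k\ \Rightarrow\ f_{k-1}(t_k)\ge1-2\theta,\qquad t_{k-1}>t_k\ \Rightarrow\ f_{k+1}(t_k)\ge1-2\theta.\tag{6}$$
In particular, no interior $k$ is a local minimum of $(t_k)$. So on $\ell-1\le k\le L-\ell+1$, the sequence increases up to some index $K$ and then decreases.

*Step 3: the peak is near an end.* Suppose $K-1$, $K$ and $K+1$ are all interior. Take a prefix with $f_K=1/2$. Its length exceeds $t_{K-1}$ and $t_{K+1}$, so (6) gives $f_{K\pm2}\ge1-2\theta$. Then (5) at $K\pm1$ gives $f_{K\pm1}\ge1-3\theta^2$. Now (5) at $K$ gives $(1-6\theta^2)/2\le\theta^2$, which is false. Hence $K\ge L-\ell$ or $K\le\ell$.

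*Step 4: counting pairs.* Suppose $K\ge L-\ell$. For $\ell\le k\le L-\ell-2$, applying (6) at $k+1$ shows that at least $(1-3\theta)w$ vertices of $V_k$ have positions in $(t_k,t_{k+1}]$. Call these vertices the *core* of $V_k$.

The cores appear in increasing layer order. Their number is $J=L-2\ell-1$, and $J-1\ge0.98(L+1)$. The fraction of all pairs that lie in two different cores is therefore at least $0.98^2\cdot0.985^2>0.9$. So the order is forward. By symmetry, it is backward if $K\le\ell$.

In the backward case, (3) gives an edge between two consecutive cores, and the order reverses that edge. A topological order has energy zero and reverses no edge, so it is forward. ∎

### Proof of Lemma 3

Condition on the regressors. Then $\mathrm{RSS}_v(S)/D_v(S)\sim\chi^2_{n-|S|}$. If $S\subset S'$ and $D_v(S)=D_v(S')$, the additional population coefficients vanish, so
$$\frac{\mathrm{RSS}_v(S)-\mathrm{RSS}_v(S')}{D_v(S)}\sim\chi^2_{|S'|-|S|}.$$

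By [LM00], $\Pr(|\chi^2_q-q|\ge2\sqrt{qx}+2x)\le2e^{-x}$. Take $x=Cs\log p$ and a union bound over the at most $p^{3s+1}$ triples $(v,S,S')$ with $|S'|\le s$. This proves part 1. It also bounds each displayed ratio by $O(s\log p)$.

In part 2, the replacement therefore raises $\mathrm{RSS}(G)$ by $O(\sigma^2s\log p)$. Part 1 gives $\mathrm{RSS}(G)\ge np\sigma^2/4$. So the second term of $\phi$ falls by $O(s\log p)$, while the first rises by at least $\lambda$. ∎

### Proof of Theorem 1

Let $U_1,U_2$ be the two copies, each of size $m=p/2=(L+1)w$. Partition the orders into three sets according to their restrictions to the copies:

- $A_0$: both are forward, or both are backward;
- $A_1$: one is forward and the other is backward;
- $\mathcal B$: all remaining orders.

By Lemma 2, $\mathcal T\subseteq A_0$, and every order in $\mathcal B$ has energy above $a$ on some copy. Let $\tau_0\in A_0$ list both copies in layer order. Let $\tau_1\in A_1$ list one in layer order and the other in reverse.

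We work on the event of Lemma 3, which does not depend on the labels.

*Step 1: the set $\mathcal B$ is a barrier.* We have $e_v=\varepsilon^2z_v$ and $\|B\|_2\le\varepsilon\Delta$. If $G$ is compatible with some $\tau\in\mathcal B$, Lemma 1 gives
$$\sum_vD_v(\mathrm{pa}_G(v))\ge F(\tau)\ge p+\tfrac12\varepsilon^4\Delta^2wa-O(p\varepsilon^5\Delta^5).$$
For $i\in\{0,1\}$, let $G_i$ assign to each vertex, as parents, its predecessors in $\tau_i$ within distance two. Its in-degree is at most $d^2\le s$. Lemma 1 gives
$$\sum_vD_v(\mathrm{pa}_{G_i}(v))\le p+\tfrac14\varepsilon^4\Delta^2wa+O(p\varepsilon^5\Delta^5).$$

The ratio $w/p$ is constant. We can therefore fix $\varepsilon\le1/(10\Delta)$ so small that the first sum is at least $1+c$ times the second. By part 1 of Lemma 3, the same holds for the residual sums of squares, with a smaller $c$. Thus
$$\phi(G)-\phi(G_i)\le\lambda d^2p-cnp.$$
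Since $|\mathcal B|\le p^p$ and $n\ge C\lambda\ge C\log p$, after decreasing $c$ we obtain
$$\Pi(\mathcal B)\le e^{-cnp}\,\Pi(A_i),\qquad i=0,1.\tag{7}$$

*Step 2: reduction to direct jumps.* Define
$$J_i=\sum_{\tau\in A_i}\Pi(\tau\mid A_i)\,P(\tau,A_{1-i}).$$
Start the chain from $\Pi(\cdot\mid A_i)$. By stationarity, its law is bounded pointwise by $\Pi/\Pi(A_i)$ at all times. So it leaves $A_i$ within $t$ steps with probability at most $t\Phi_i$, where $\Phi_i=e^{-cnp}+J_i$ by (7).

One of $A_0,A_1$ has mass at most $1/2$, and for that index $t_{\rm mix}\ge1/(4\Phi_i)$. Also $A_1\cap\mathcal T=\varnothing$, so the expected time to reach $\mathcal T$ from some start is $\Omega(1/\Phi_1)$. It remains to bound $J_0$ and $J_1$.

For a set $U$, let $K_U$ be the fraction of pairs in $U$ whose relative order a move changes. A move from $A_i$ to $A_{1-i}$ changes the direction of exactly one copy. On that copy $K_U\ge0.8$, and on the other $K_U\le0.2$.

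*Step 3: part 1.* Relocating $r$ vertices changes at most $r(m-1)$ pairs in a copy. Hence $K_U\le2r/m=4r/p$, which is below $0.8$ when $r<p/5$. So $J_0=J_1=0$.

*Step 4: part 2.* By Step 3, every move from $A_i$ to $A_{1-i}$ is subject to the bound $P\le Q$. Therefore $J_i\le J_i^Q$, where $J_i^Q$ is defined with $Q$ in place of $P$.

The copies are independent, and all conditional variances lie in $[1/2,2]$. By part 2 of Lemma 3, no maximizer in (2) has an edge between the copies. So $\Pi(\tau)$ depends only on the two restrictions of $\tau$. Under $\Pi(\cdot\mid A_i)$, the set $Y$ of positions occupied by $U_1$ is then a uniform $m$-subset of $[p]$.

Fix the unlabelled data. Draw an order of the vertices from $\Pi(\cdot\mid A_i)$, and assign the labels at random. The resulting sequence of labels is uniform and independent of the order drawn. The kernel $Q$ sees only this sequence. The permutation of positions that it proposes is therefore independent of $Y$.

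Fix that permutation, and regard $Z=K_{U_1}-K_{U_2}$ as a function of $Y$. By symmetry, $\mathbb EZ=0$. Exchanging one element of $Y$ with one outside it changes $Z$ by at most $4/m$. Revealing the elements of $Y$ one at a time, Azuma's inequality gives
$$\Pr(|Z|\ge0.6)\le2\exp(-0.36\,m/32)\le2e^{-p/200}.$$

So the mean of $J_i^Q$ over the labels is at most $2e^{-p/200}$. By Markov's inequality, both $J_0^Q$ and $J_1^Q$ are at most $e^{-p/400}$, except with probability $4e^{-p/400}$. Step 2 completes the proof. ∎

### Proof of Lemma 4

The lazy chain that applies a uniform adjacent swap whenever the result lies in $\mathcal T$ mixes in $O(p^3\log p)$ steps [Wil04]. Its spectral gap is therefore $\Omega(1/(p^3\log p))$.

Let $P_{\mathcal T}$ be $P$ on $\mathcal T$, with exits replaced by holding. It is lazy and symmetric, and its off-diagonal entries are at least $c/p$ times those of the swap chain. Comparing Dirichlet forms gives it a gap of $\Omega(1/(p^4\log p))$. Since $\log|\mathcal T|\le p\log p$, it is within $1/32$ of uniform after $t'=O(p^5\log^2p)$ steps.

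Put $t=128p^4+t'$. The chain $P$ reaches $\mathcal T$ by time $128p^4$ with probability at least $31/32$. It then leaves before time $t$ with probability at most $tp^{-7}\le1/32$. So at time $t$ it is within $3/32$ of uniform on $\mathcal T$, from every start. The same then holds for the stationary law, and hence $t_{\rm mix}\le t$.

Finally, the expected return time to $\mathcal T$ is at most $1+p^{-7}\cdot4p^4$. By Kac's formula, the stationary mass of $\mathcal T^c$ is at most $4p^{-3}$. ∎

### Proof of Theorem 2

We first show that every DAG $G$ not containing $G^*$ satisfies
$$\sum_vD_v(\mathrm{pa}_G(v))\ge\sigma^2(p+\Gamma).\tag{8}$$
Take an order $\tau$ compatible with $G$.

- If $\tau\notin\mathcal T$, the sum is at least $F(\tau)$. Apply (1) and Proposition 1 at the last error.
- If $\tau\in\mathcal T$, each $N_v$ is independent of the predecessors of $v$, so every term is at least $\sigma^2$. Some vertex lacks a true parent, and its term is at least $\sigma^2+B_{\min}^2\,\mathrm{eig}_{\min}(\Sigma)$.

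Under our assumption on $n$, the relative error in Lemma 3 is at most $\Gamma/(8p)$. So (8) gives $\log(\mathrm{RSS}(G)/\mathrm{RSS}(G^*))\ge\Gamma/(4p)$, and
$$\phi(G)-\phi(G^*)\le\lambda p^2-\alpha n\Gamma/8\le-10p\log p .$$
If $G$ strictly contains $G^*$, all its residual variances equal $\sigma^2$. Repeated use of part 2 of Lemma 3 then gives $\phi(G)<\phi(G^*)$. Thus $\Pi$ takes a constant value $\Pi^*$ on $\mathcal T$, and is at most $p^{-10p}\Pi^*$ elsewhere.

Apply part 1 of Lemma 3 again, with $p$ in place of $s$. Since $\Gamma\le2\gamma$, all relative errors are at most $\gamma/4$. By Proposition 1 and induction, every vertex removed in Algorithm 1 is terminal. Hence $\hat\tau\in\mathcal T$.

From any $\tau\notin\mathcal T$, the chain moves to $\hat\tau$ with probability at least
$$\tfrac12\min\{\tfrac13,\ p^{10p}/(3\,p!)\}=\tfrac16 .$$
By reversibility, it leaves $\mathcal T$ with probability at most $p!\,p^{-10p}\le p^{-7}$. Each adjacent swap within $\mathcal T$ has probability at least $1/(6p)$. Lemma 4 applies. ∎

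### Proof of Proposition 3

Let $H(S)=\log\det\Sigma_{SS}$ and $h(S)=H(S)-\sum_{x\in S}\log\sigma_x^2$. Factor $\det\Sigma_{SS}$ into conditional variances along a topological order. The factor for $x$ is at least $\sigma_x^2$, with equality exactly when $\mathrm{pa}(x)\subseteq S$. Hence $h(S)\ge0$, with equality exactly for ancestral $S$.

Let $k$ be the last error of $\tau$, and let $u=\tau(k)$. Choose a vertex $v$ that is terminal in $S_k$ and has the largest noise variance in $S_k$. One exists because variances do not decrease along edges. If $u$ itself has the largest variance, choose $v$ among its descendants.

The position $i$ of $v$ is less than $k$. Moving $v$ to position $k$ replaces $S_j$ by $S_{j+1}\setminus v$ for $i\le j<k$. The resulting decrease in $W$ is
$$H(S_i)-H(S_k)+\sum_{j=i+1}^k\log D_v(S_j\setminus v)\ \ge\ h(S_i)+\sum_{x\in S_k\setminus S_i}\log\frac{\sigma_v^2}{\sigma_x^2}.$$
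Here we used $h(S_k)=0$ and $D_v(S_j\setminus v)\ge D_v(S_k\setminus v)=\sigma_v^2$.

All terms on the right are nonnegative. If $\sigma_u^2<\sigma_v^2$, the term for $x=u$ is positive. Otherwise $S_i$ contains $v$ but not its ancestor $u$, so $h(S_i)>0$. ∎

### Proof of Theorem 3

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every entry of $\hat\Sigma-\Sigma$ is at most $\gamma\sigma^2/(8M^2)$ in absolute value. We work on this event.

Let $S$ be ancestral and $v\in S$. The vector attaining $D_v(S\setminus v)$ is column $v$ of $\Sigma_{SS}^{-1}$, divided by its diagonal entry. By Proposition 1, its $\ell_1$ norm is at most $M$. Therefore
$$|\hat D_v(S\setminus v)-D_v(S\setminus v)|\le\gamma\sigma^2/8 .$$
It follows that $|\hat\sigma^2-\sigma^2|\le\gamma\sigma^2/8$, and that the threshold lies between $(1-5\gamma/8)\sigma^2$ and $(1-3\gamma/8)\sigma^2$.

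So whenever $S_k$ is ancestral, position $k$ is flagged exactly when $\tau(k)$ is not terminal in $S_k$. In particular, $\hat W=0$ on $\mathcal T$ and $\hat W\ge1$ elsewhere.

Let $\tau\notin\mathcal T$ have last error $k$. Move a terminal vertex $v$ of $S_k$ to position $k$, where it is not flagged. Each vertex that $v$ passes moves one position earlier and loses a predecessor. Losing a predecessor cannot decrease $\hat D$, so no vertex becomes newly flagged. The vertex $\tau(k)$ was flagged and is among those passed. Hence $\hat W$ falls by at least one.

This move is made with probability at least $1/(2p^2)$. Uphill moves add at most $\max_{j\ge1}je^{-\beta j}\le p^{-7}$ to $\hat W$ in expectation. Outside $\mathcal T$, the expected change in $\hat W$ per step is therefore at most $-1/(4p^2)$. Since $0\le\hat W\le p^2$, optional stopping bounds the expected time to reach $\mathcal T$ by $4p^4$.

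The chain leaves $\mathcal T$ with probability at most $e^{-\beta}\le p^{-7}$. Each adjacent swap within $\mathcal T$ has probability at least $1/(2p^2)$. Lemma 4 applies. ∎
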